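# The Price of Polynomial Time: Sharp Lower Bounds for the Fixed-Budget Thresholding Linear Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For the fixed-budget Thresholding Linear Bandit (TLB) problem with budget $T$, dimension $d$ and complexity $H$, Wu, Tsai and Lin obtain the error exponent $T/(16dH)$. We determine how far this exponent can be improved in time polynomial in $d$ and $T$ when the arms are the vertices of a hypercube. Unless NP = RP, the best exponent is exactly $T/(8dH)$ for positive precision and $T/(2dH)$ for zero precision. A non-adaptive design attains it. Without the time restriction, the factor $d$ disappears. The obstruction is also typical: for a parameter drawn uniformly from a box, no polynomial-time sampling rule improves on the non-adaptive loss by more than a constant factor, provided random number partitioning is hard.

## 1 Introduction

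In a stochastic multi-armed bandit, a learner chooses, one sample at a time, which of $K$ unknown distributions to observe. The Thresholding Bandit Problem (TBP) asks which of their means exceed a given level. In the TLB problem the means are linear in a $d$-dimensional parameter, so a budget far below $K$ can suffice. A basic example is a factorial experiment in which all $2^m$ combinations of $m$ binary factors must be classified.

Wu et al. (2024) introduced LinearAPT for this problem. For arms of norm at most $L$ and $\|\theta\|<\sqrt{T/(16H)}$, they bound its expected loss by

$$\exp\Big\{\log(1+TL^2)-\frac1d\Big(\sqrt{\frac{T}{16H}}-\|\theta\|\Big)^2\Big\}.\tag{1}$$

They stress that $K$ does not appear explicitly, report a computational cost polynomial in $d$ and $T$, and leave lower bounds open. The factor $1/d$ looks removable, since the unstructured algorithm APT does not have it. Both algorithms, however, go through the whole list of arms. We show that the factor is necessary when there is no time to do so.

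This paper makes three contributions:

- **A sharp constant.** On the hypercube, the best polynomial-time exponent is $\kappa T/(dH)$ unless NP = RP. Here $\kappa=1/8$ for positive precision and $\kappa=1/2$ for zero precision.
- **An equivalence.** This exponent can be improved by a factor $1+\eta$ if and only if $d$ can be removed altogether, and this happens if and only if NP = RP.
- **An average-case bound.** For a uniformly random parameter, non-adaptive sampling is optimal up to a constant among polynomial-time rules, assuming that random number partitioning is hard.

The lower bounds restrict only the choice of arms. The final classification may use unlimited computation.

## 2 Related Works

### 2.1 Unstructured Thresholding Bandit Problems

Locatelli et al. (2016) introduced APT, which has exponent $T/(64H)$ for $T\ge 2K$, and proved a lower bound of the same order. We use their algorithm and its analysis as a subroutine.

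### 2.2 Structured Thresholding and Level Set Estimation

Degenne et al. (2020) determine the asymptotic fixed-confidence complexity of TLB. Gotovos et al. (2013) and Mason et al. (2022) study level set estimation. For best-arm identification, Yang and Tan (2022) obtain fixed-budget bounds involving only the $d$ smallest gaps, and Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones. The lower bounds in this literature are information-theoretic.

### 2.3 Computational Hardness

Katz-Samuels et al. (2020) give an oracle-efficient method for best-arm identification in combinatorial classes. On the negative side, Kane et al. (2022) prove a computational-statistical gap in linear reinforcement learning. Brukhim et al. (2025) prove one for a specially constructed class of bandit reward functions. These are the closest lower bounds we know. In our setting the arm set is fixed and explicit, the best arm of the hypercube is trivial to compute, and the gap is determined with its constant.

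Several ideas in our proofs come from complexity theory. Encoding an NP witness so that weak approximations reveal it is due to Kumar and Sivakumar (1999). Impagliazzo and Naor (1996) perturbed subset-sum weights in order to apply the Goldreich–Levin theorem, and Micciancio and Mol (2011) developed a Fourier-analytic form of that argument.

## 3 Problem Definition

| Symbol | Meaning |
|---|---|
| $m,\ k$ | Number of factors, order of the model |
| $K,\ d$ | Number of arms, dimension |
| $\tau,\ \epsilon,\ T$ | Threshold, precision, budget |
| $\mu_x,\ \Delta_x$ | Mean and gap of arm $x$ |
| $H,\ H_d$ | Complexity measures |
| $B$ | Bound on the bit size of the means |

*Table 1: Notation.*

### 3.1 Linear Bandit

Fix $k\ge1$. For $z\in\{\pm1\}^m$ and $J\subseteq[m]$, write $z_J=\prod_{i\in J}z_i$. The arms are the vectors $x(z)=(z_J)_{|J|\le k}$. Thus $K=2^m$, $d=\sum_{j\le k}\binom mj$ and $\|x\|^2=d$. The main case is $k=1$, where the arm set is the hypercube $\{1\}\times\{\pm1\}^m$.

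Pulling $x$ returns $\mu_x=\langle\theta,x\rangle$ plus independent standard Gaussian noise. We write $x_t$ for the arm pulled in round $t$.

### 3.2 Thresholding Bandit

Fix rational numbers $\tau$ and $\epsilon\in[0,1/2)$. After $T$ pulls, the learner accepts or rejects each arm. The loss $\mathcal L(T)$ is $1$ if it rejects an arm with $\mu_x\ge\tau+\epsilon$ or accepts one with $\mu_x<\tau-\epsilon$, and is $0$ otherwise. Put

$$\Delta_x=|\mu_x-\tau|+\epsilon,\qquad H=\sum_x\Delta_x^{-2},\qquad \kappa=\begin{cases}1/2,&\epsilon=0,\\ 1/8,&\epsilon>0.\end{cases}$$

Let $H_d\le H$ be the sum of the $d$ largest terms of $H$.

### 3.3 Efficient Learners

A learner is given $m$, $T$ and an integer $B\ge0$ with $|\mu_x-\tau|\le2^B$ for all arms. Its sampling rule is *efficient* if it is a randomized algorithm running in time $\mathrm{poly}(m,T,B)$, whatever rewards it receives. It sees rewards clipped and rounded to a polynomial number of bits of its choice. The learner is *efficient* if it also outputs, in polynomial time, a circuit that labels the arms.

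Let $G$ be $H$ or $H_d$. A learner *attains the rate* $r(d)$ for $G$ if there is a polynomial $p$ such that

$$\mathbb E[\mathcal L(T)]\le\exp\{p(m+B+\log T)-r(d)\,T/G\}$$

for all large $m$, all $T$ and $B$, and all instances with $\min_x\Delta_x\le1$.

Our reductions handle real inputs and Gaussian variables to polynomially many bits. This changes the law of polynomially many simulated runs by an exponentially small amount. All relevant probabilities are inverse polynomial, so we do not track this error.

## 4 Algorithms and Bounds

### 4.1 Orthogonal and ShortlistAPT

Take a field of size $2^s\in[m,2m]$ and $m$ distinct points in it. For each polynomial of degree less than $2k$, let $z_i$ be the sign given by the first bit of its value at the $i$th point. These signs are $2k$-wise independent. We obtain a list of $N\le(2m)^{2k}$ arms with $\sum xx^\top=NI$.

**Orthogonal** pulls this list $\lfloor T/N\rfloor$ times, computes the least-squares estimates $\hat\mu_x$, and accepts $x$ if $\hat\mu_x\ge\tau$. It is a balanced version of the Random baseline of Wu et al.

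**ShortlistAPT** has three stages:

1. Run Orthogonal with budget $T/2$.
2. Shortlist the $d$ arms with the smallest $|\hat\mu_x-\tau|$.
3. Relabel these arms by running APT on fresh samples with the remaining budget. That is, pull each once, then always pull the arm minimizing $\sqrt{T_x}\,(|\bar\mu_x-\tau|+\epsilon)$, and finally accept if $\bar\mu_x\ge\tau$. Here $T_x$ and $\bar\mu_x$ are the count and sample mean in this stage.

**Proposition 1.** *Let $(G,P)$ be $(H,d)$ or $(H_d,K)$. Orthogonal satisfies*

$$\mathbb E[\mathcal L(T)]\le P\exp\Big\{1-\frac{\kappa(T-N)}{dG}\Big\}.$$

*For $T\ge4N$, ShortlistAPT satisfies*

$$\mathbb E[\mathcal L(T)]\le4PT\exp\Big\{-\frac{T}{128\,G}\Big\}.$$

*With finite-precision rewards, the two algorithms attain the rates $\kappa/d$ and $1/128$, respectively.*

*Proof.* See Appendix D. ∎

Orthogonal is efficient. In ShortlistAPT, every stage except the second takes polynomial time.

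### 4.2 Theoretical Bound

Two lemmas prepare the main result. The first is a standard change of measure.

**Lemma 1.** *For any learner and vectors $\theta,v$, let $I=\mathbb E_\theta\sum_t\langle v,x_t\rangle^2$. Every event $E$ satisfies*

$$\mathbb P_{\theta+v}(E)+\mathbb P_{\theta-v}(E^c)\ge\exp(-I/2-\sqrt I).$$

*Proof.* Let $V=\sum_t\langle v,x_t\rangle^2$ and $Z=\sum_t\langle v,x_t\rangle\xi_t$, where $\xi_t$ is the noise under $\theta$. The two likelihood ratios are $e^{\pm Z-V/2}$, so the left side is at least $\mathbb E_\theta e^{-|Z|-V/2}$. Apply Jensen's inequality and $\mathbb E_\theta Z^2=\mathbb E_\theta V=I$. ∎

The second is the algorithm of Goldreich and Levin (1989), in the form of Kushilevitz and Mansour (1993), adapted to nearly orthogonal characters.

**Lemma 2.** *Let $v_1,\dots,v_n$ be i.i.d. Let $\chi_0,\chi_1$ be functions of modulus one with $|\mathbb E\chi_0(v_1)\overline{\chi_1(v_1)}|\le1/n$. Suppose we can sample the $v_i$, evaluate $\chi_0,\chi_1$, and, given $v$, sample a variable in $[-1,1]$ with mean $g(v)$. Define*

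$$\hat g(w)=\mathbb E\Big[g(v)\prod_i\chi_{w_i}(v_i)\Big],\qquad w\in\{0,1\}^n.$$

*In $\mathrm{poly}(n,1/\delta)$ steps we can produce a list that, with probability at least $1/2$, contains every $w$ with $|\hat g(w)|\ge\delta$.*

*Proof.* See Appendix E. ∎

**Theorem 1.** *Assume NP ≠ RP. Fix $k\ge1$, $\eta>0$, an efficient sampling rule, a budget $T=m^C$ with integer $C\geq1$, and a scale $S\in\{d,2^m\}$. Let $R=4^m$ if $k=1$. Let $R=m^{C'}$ if $k\ge2$, for a suitable constant $C'=C'(k,\eta)$. Put $B=\lceil\log_2(SR)\rceil$.*

*The following holds for infinitely many $m$. For every $\gamma\in(\epsilon,1]$ and every output rule, there is an instance in which one arm has $|\mu_x-\tau|=\gamma$, all others have $S-1\le|\mu_x-\tau|\le SR$, and*

$$\mathbb E[\mathcal L(T)]\ge\frac12\exp\Big(-\frac I2-\sqrt I\Big),\qquad I=(1+\eta)\frac{T\gamma^2}{d}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $k\ge1$ and $G\in\{H,H_d\}$, the following are equivalent:*

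1. *NP = RP.*
2. *Some efficient learner attains the rate $1/128$.*
3. *For some $\eta>0$, some efficient learner attains the rate $(1+\eta)\kappa/d$.*

*For $k\ge2$ and $G=H_d$, the equivalence holds even if learners are allowed time $\mathrm{poly}(m,T,2^B)$.*

*Proof.* See Appendix B. ∎

### 4.3 Analysis

| Result | Exponent | Polynomial time |
|---|---|---|
| APT | $T/(64H)$ | No |
| LinearAPT | $T/(16dH)$ | No |
| ShortlistAPT | $T/(128H_d)$ | If NP = RP |
| Orthogonal | $\kappa T/(dH)$ | Yes |
| Limit, unless NP = RP | $\kappa T/(dH)$ | Yes |

*Table 2: Error exponents on the factorial arm sets.*

LinearAPT is not efficient in our sense. Its reported cost counts the regression, but it also pulls every arm once and compares $K$ indices per round. Our result identifies the best bound of the form (1) that is compatible with the reported cost. For $\epsilon>0$, the constant $16$ can be lowered to $8$ and no further.

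The norm condition in (1) does not exclude the hard instances. Multiplying the arms by $2^B$ and dividing $\theta$ by $2^B$ preserves all rewards. By Parseval's identity we then have $\|\theta\|\le1+|\tau|$, while $\log L=O(m)$.

In a hard instance, pulling the one critical arm is about $d$ times as informative as pulling a typical arm. It would not suffice to show that this arm is hard to find, because arms correlated with it also help. The proof shows that any fixed relative gain in mean squared correlation can be decoded into the arm itself.

For $k=1$ the hard instances have exponentially large means. This is forced by the definition of $H$, since $H\ge K/\max_x\Delta_x^2$. With pairwise interactions and the measure $H_d$, polynomially bounded means suffice.

## 5 Random Instances

### 5.1 Setup

The experiments of Wu et al. draw $\theta$ uniformly from a box. We analyze a rescaling of this distribution on the hypercube. Let $k=1$, $\tau=\epsilon=0$ and $B=m$. For a fixed integer $c\ge2$, let

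$$\theta=Sa,\qquad a\sim\mathcal U([-1,1]^d),\qquad S=2^m/m^c.$$

Let $p_0\asymp d^{-1/2}$ be the density at zero of a sum of $d$ independent uniform variables on $[-1,1]$. This is also the maximum of that density. Then $\rho=Kp_0/S\asymp m^{c-1/2}$ is the expected density of arm means at the threshold. Write $\bar{\mathcal L}(T)$ for the expected loss averaged over $\theta$.

**Hypothesis (random number partitioning).** *No randomized polynomial-time algorithm, given $a\sim\mathcal U([-1,1]^d)$, finds $x\in\{\pm1\}^d$ with $|\langle a,x\rangle|\le2^{-d}$ with inverse-polynomial probability for infinitely many $d$.*

The optimal discrepancy is typically of order $\sqrt d\,2^{-d}$ (Karmarkar et al., 1986). The polynomial-time method of Karmarkar and Karp (1982) reaches only $2^{-\Theta(\log^2d)}$. For Gaussian entries, Vafa and Vaikuntanathan (2025) derive hardness at far larger discrepancies from worst-case lattice assumptions.

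### 5.2 Results

**Theorem 3.** *Let $T=T(m)\ge4N$ be polynomially bounded.*

1. *Under the hypothesis, every learner with an efficient sampling rule satisfies, for all large $m$,*
$$\bar{\mathcal L}(T)\ge c_0\min\{1,\rho\sqrt{d/T}\},$$
*where $c_0>0$ is an absolute constant.*
2. *Orthogonal satisfies $\bar{\mathcal L}(T)\le2\rho\sqrt{d/T}$.*
3. *ShortlistAPT satisfies $\bar{\mathcal L}(T)\to0$ if $T/(\rho^2\log d)\to\infty$.*

*Proof.* See Appendix C. ∎

Thus a small constant loss requires a budget of order $d\rho^2$ in polynomial time. With unlimited computation, any budget growing faster than $\rho^2\log d$ suffices.

## 6 Conclusion

On the hypercube, the factor $d$ in the exponent of LinearAPT is the price of polynomial time. Unless NP = RP, efficient adaptivity cannot improve even the leading constant of the non-adaptive guarantee. Under the number partitioning hypothesis, it gains at most a constant factor on random instances.

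Two questions remain open. One is the sharp constant in Theorem 3. The other is whether the gap for $H_d$ persists when $k=1$ and the means are polynomially bounded.

## A Proof of Theorem 1

We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds, with inverse-polynomial probability, the satisfying input of every circuit that has exactly one, then NP = RP.

**Step 1: From circuits to equations.** For bits $a,a',g$, we have $g=\mathrm{NAND}(a,a')$ exactly when $a+a'+2g-s=2$ for some bit $s$, which is then unique. Write one such equation per gate, and one setting the output to $1$. A uniquely satisfiable circuit becomes a system of at most $n$ linear equations in $n$ bits, with a unique solution $w^*$. Every residual is an integer of absolute value at most $3$.

**Step 2: Random padding.** Choose an integer $q$ with $(1+2/q)^k<1+\eta/2$. Let $\ell=\lceil\log_2n\rceil$ and $b=q\ell$. For each block $l=1,\dots,\lceil n/\ell\rceil$, draw $\alpha_{l,1},\dots,\alpha_{l,n}$ independently and uniformly from $\{0,\dots,2^b-1\}$. Introduce $b+\ell$ new bits and the equation

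$$\sum_{i=1}^n\alpha_{l,i}w_i=\sum_{j=0}^{b+\ell-1}2^jy_{l,j}.$$

The left side is below $2^{b+\ell}$, so the enlarged system still has exactly one solution. It has $m=n+\lceil n/\ell\rceil(b+\ell)$ bits. Identify each bit with a sign through $z=1-2\cdot\text{bit}$, and call the solution $z^*(\alpha)$.

Let $Y$ be the set of coordinates $(l,j)$ with $j<b$. Then $|Y|\ge qm/(q+2)$. For large $n$, the number $M$ of subsets of $Y$ of size at most $k$ therefore satisfies

$$1/M\le(1+\eta/2)/d.\tag{2}$$

**Step 3: A bandit instance.** List the residuals as $E_1,E_2,\dots$. They satisfy $|E_j|<U_j$, where $U_j=4$ for the original equations and $U_j=2^{b+\ell}$ for the blocks. Define

$$F=\sum_jE_j\prod_{i<j}U_i\quad(k=1),\qquad\qquad F=\sum_jE_j^2\quad(k\ge2).$$

In both cases $F$ is an integer-valued polynomial of degree at most $k$ in $z$ that vanishes only at $z^*(\alpha)$. To see this for $k=1$, let $E_j$ be the first nonzero residual. Then $F/\prod_{i<j}U_i\equiv E_j\not\equiv0\pmod{U_j}$.

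Moreover $|F|<R$. For $k=1$ this follows from $\prod_jU_j\le4^m$, and for $k\ge2$ it holds with $C'=2q+4$. Define $\theta^\alpha$ by

$$\langle\theta^\alpha,x(z)\rangle=\tau+SF(z).$$

We can compute $\theta^\alpha$ and simulate the sampling rule on it in polynomial time, without knowing $w^*$.

**Step 4: Correlation reveals the solution.** Let $x(z)$ be the arm pulled in a uniformly random round under $\theta^\alpha$. For nonempty $D\subseteq Y$ with $|D|\le2k$, put

$$f_D(\alpha)=\mathbb E[z_D\mid\alpha],\qquad c(D)=\mathbb E_\alpha[f_D(\alpha)z_D^*(\alpha)].$$

Let $\delta=\eta/(2d)$, and suppose that $c(D)>\delta$. Choose $(l,j)\in D$ with $j$ maximal. For $r\in\{0,1\}^n$, form $\alpha^r$ by replacing each $\alpha_{l,i}$ in block $l$ with $\alpha_{l,i}+2^jr_i \bmod 2^b$.

Modulo $2^b$, this adds $2^j\langle r,w^*\rangle$ to the sum in block $l$. The lower bits and the other blocks do not change, and bit $j$ flips exactly when $\langle r,w^*\rangle$ is odd. Hence

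$$z_D^*(\alpha^r)=z_D^*(\alpha)(-1)^{\langle r,w^*\rangle}.$$

Set $g_\alpha(r)=f_D(\alpha^r)$. Take $r$ uniform, with characters $\chi_0=1$ and $\chi_1(r_i)=(-1)^{r_i}$. Since $\alpha^r$ is uniform for each $r$,

$$c(D)=\mathbb E_{\alpha,r}[f_D(\alpha^r)z_D^*(\alpha^r)]=\mathbb E_\alpha[z_D^*(\alpha)\,\hat g_\alpha(w^*)].$$

It follows that $|\hat g_\alpha(w^*)|\ge\delta/2$ with probability at least $\delta/2$.

Now draw $\alpha$, apply Lemma 2 for each of the at most $d^2$ sets $D$, and test every listed candidate. This finds $w^*$ with inverse-polynomial probability whenever some $c(D)$ exceeds $\delta$. As NP ≠ RP, there must be arbitrarily large uniquely satisfiable circuits for which $c(D)\le\delta$ for all $D$. Fix one.

**Step 5: Conclusion.** Let $e_J$ be the coordinate vector indexed by $J$, and define

$$u^\alpha=\frac1M\sum_{J\subseteq Y,\ |J|\le k}z_J^*(\alpha)\,e_J.$$

Then $\langle u^\alpha,x(z^*)\rangle=1$, and $|\langle u^\alpha,x\rangle|\le1$ for every arm. Expanding the square and using (2),

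$$\mathbb E_\alpha\mathbb E_{\theta^\alpha}\frac1T\sum_t\langle u^\alpha,x_t\rangle^2=\frac1M+\frac1{M^2}\sum_{J\ne J'}c(J\triangle J')\le\frac{1+\eta}{d}.$$

Fix an $\alpha$ for which the inner expectation obeys this bound. Under $\theta^\alpha\pm\gamma u^\alpha$, the arm $x(z^*)$ has mean $\tau\pm\gamma$. Every other mean is at distance between $S-1$ and $SR$ from $\tau$.

Since $\gamma>\epsilon$, the two instances require opposite labels for $x(z^*)$. By Lemma 1, their expected losses sum to at least $\exp(-I/2-\sqrt I)$. ∎

## B Proof of Theorem 2

**(1) ⇒ (2).** The shortlist can be computed by binary search with polynomially many NP queries. If NP = RP, these can all be answered in polynomial time with total failure probability at most $e^{-T}$. Since $G\ge1$, this term is absorbed by the bound of Proposition 1.

**(2) ⇒ (3).** This is immediate for large $d$.

**(3) ⇒ (1).** Suppose that NP ≠ RP. Choose $\gamma>\epsilon$ such that

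$$\gamma+\epsilon\le1,\qquad (1+\eta/2)\,\gamma^2/2<(1+\eta)\,\kappa\,(\gamma+\epsilon)^2.$$

For $\epsilon=0$ take $\gamma=1$. For $\epsilon>0$ take $\gamma$ close to $\epsilon$.

Apply Theorem 1 with $\eta/2$ and $S=2^m$. Its instances have $B=O(m)$ and $G=(\gamma+\epsilon)^{-2}+o(1)$. Choose $C$ so large that $p(m+B+\log T)=o(T/d)$ and $T/d\to\infty$. Along infinitely many $m$,

$$(1-o(1))(1+\eta)\kappa(\gamma+\epsilon)^2\le-\frac dT\log\mathbb E[\mathcal L(T)]\le(1+o(1))(1+\eta/2)\frac{\gamma^2}{2}.$$

This contradicts the choice of $\gamma$.

For the last assertion, take $S=d$. We still have $H_d=(\gamma+\epsilon)^{-2}+o(1)$. Now $2^B$ is polynomial in $m$, so the simulations in Appendix A still take polynomial time. ∎

## C Proof of Theorem 3

Throughout, $d$ is large and $\varphi_h$ denotes the $\mathcal N(0,h^2)$ density. For an arm $x$, let $\Pi_x$ be the uniform law on the section $Q_x=[-1,1]^d\cap x^\perp$.

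**Step 1: Three facts about planting.** If $v\in x^\perp$ and $\|v\|_\infty\le1$, then $(1-\|v\|_\infty)Q_x\subseteq Q_x\cap(Q_x+v)$. Consequently, for all $v\in x^\perp$,

$$\mathrm{TV}(\Pi_x,\Pi_x+v)\le d\|v\|_\infty.\tag{3}$$

Next, decompose a point as $b+sx/d$ with $b\in x^\perp$. For $|s|\le1$, it lies in the box whenever $b\in(1-|s|/d)Q_x$, an event of $\Pi_x$-probability at least $1-|s|$. So for $0\le g\le1$, $\psi\ge0$ and $a$ uniform on the box,

$$\mathbb E[g(a)\psi(\langle a,x\rangle)]\ge p_0\int\psi(s)\big(\mathbb E_{b\sim\Pi_x}g(b+sx/d)-|s|\big)\,ds.\tag{4}$$

Finally, let $Z_\zeta$ count the arms with $|\langle a,x\rangle|\le\zeta$, and suppose that $\nu=Kp_0\zeta\le1$. Then

$$\mathbb E Z_\zeta^2=O(\nu).\tag{5}$$

Indeed, $\mathbb EZ_\zeta\le2\nu$. If $x\ne x'$ differ in $j$ coordinates, then $\langle a,x\pm x'\rangle/2$ are independent sums of $d-j$ and $j$ uniform variables. Both arms are therefore counted with probability $O(\zeta^2/\sqrt{j(d-j)})$. Summing over pairs gives $O(K^2\zeta^2/d)=O(\nu^2)$.

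**Step 2: The quantity to be bounded.** For any $a\in\mathbb R^d$, let $x'$ be the arm pulled in a uniformly random round under $\theta=Sa$. Put

$$f_{ij}(a)=\mathbb E[x_i'x_j'],\qquad U(a,x)=\mathbb E\langle x',x\rangle^2=\sum_{i,j}f_{ij}(a)x_ix_j\in[0,d^2].$$

For a uniform arm $x$ and $b\sim\Pi_x$, define

$$u(s)=\mathbb E\,U(b+sx/d,x),\qquad u_h=\int u(s)\varphi_h(s)\,ds.$$

Steps 3 to 5 prove that

$$u(0)\le d+O(1).\tag{6}$$

Let $h_0$ be the largest power of two not exceeding $2^{-d}/(d^2T)$, and let $h_1=2^{-\lceil\sqrt d\rceil}$. A shift by $sx/d$ moves each mean by at most $S|s|$. Pinsker's inequality gives $|u(s)-u(0)|\le d^2S|s|\sqrt T$. Hence $|u(0)-u_{h_0}|\le1$.

**Step 3: The coarse scale.** By (4), with $a$ and $x$ independent and uniform,

$$u_{h_1}\le p_0^{-1}\,\mathbb E[\langle x',x\rangle^2\varphi_{h_1}(\langle a,x\rangle)]+d^2h_1.$$

The integrand is even in $x$, so we may average $x$ over all of $\{\pm1\}^d$. Given $a$, it is independent of $x'$. The diagonal terms of $\langle x',x\rangle^2$ contribute at most $dp_0$ to the expectation. By Fourier inversion, the other terms contribute $\frac1{2\pi}\int\mathbb E[W(\xi)]\,e^{-h_1^2\xi^2/2}d\xi$, where

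$$W(\xi)=-\sum_{i\ne j}x_i'x_j'\sin(\xi a_i)\sin(\xi a_j)\prod_{l\ne i,j}\cos(\xi a_l).$$

For $|\xi|\le1$ all the cosines are positive, and

$$W(\xi)=\Big[\sum_i\tan^2(\xi a_i)-\Big(\sum_ix_i'\tan(\xi a_i)\Big)^2\Big]\prod_l\cos(\xi a_l)\le3d\xi^2\prod_l\cos(\xi a_l).$$

The right side has mean $3d\xi^2(\sin\xi/\xi)^d\le3d\xi^2e^{-d\xi^2/6}$, whose integral is $O(d^{-1/2})$.

For $|\xi|>1$ we have $\mathbb E\cos^2(\xi a_l)\le3/4$. This range contributes $O(d^2(3/4)^{d/2}/h_1)$, which is exponentially small. Therefore $u_{h_1}\le d+O(1)$.

**Step 4: High frequencies solve number partitioning.** For a power of two $h\in[h_0,h_1)$, put $\lambda=d^4h$ and

$$\Psi_h(y)=\int u(s)\varphi_\lambda(s)e^{\mathrm iys/\lambda}\,ds.$$

This function is bounded by $d^2$ and is $d^2$-Lipschitz. We claim that, for all large $d$ and all such $h$,

$$|\Psi_h(y)|\le d^{-8}\qquad\text{whenever } d\le|y|\le d^5.\tag{7}$$

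Suppose this fails for infinitely many $d$. Let $v\sim\mathcal N(0,\lambda^2I/d)$ and define

$$\hat f_{ij}(a,x)=\mathbb E_v\big[f_{ij}(a+v)e^{\mathrm iy\langle v,x\rangle/\lambda}\big].$$

The variable $\langle v,x\rangle$ has density $\varphi_\lambda$ and is independent of the projection of $v$ on $x^\perp$. That projection has expected norm at most $\lambda$. By (3),

$$\Big|\Psi_h(y)-\sum_{i,j}\mathbb E_{x,b}\big[x_ix_j\hat f_{ij}(b,x)\big]\Big|\le2d^3\lambda,$$

which is smaller than any inverse polynomial. So there are $h,i,j$ and a multiple $y$ of $d^{-11}$, with $d\le|y|\le d^5$, for which $\mathbb E|\hat f_{ij}(b,x)|\ge d^{-10}/2$. Thus $|\hat f_{ij}(b,x)|\ge d^{-10}/4$ with probability at least $d^{-10}/4$.

Set $\zeta=h_0d^{-10}$. For $|s|\le\zeta$, the laws of $v$ and $v+sx/d$ are within total variation $\zeta/\lambda\le d^{-14}$. Replacing $b$ by $b+sx/d$ therefore changes $|\hat f_{ij}(b,x)|$ by at most $2d^{-14}$.

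Call $x$ *good* for $a$ if $|\langle a,x\rangle|\le\zeta$ and $|\hat f_{ij}(a,x)|\ge d^{-10}/8$. By (4), a uniform $a$ has at least $\nu d^{-10}/4$ good arms in expectation, where $\nu=Kp_0\zeta\le1$ is at least inverse polynomial. By (5) and Cauchy–Schwarz, a good arm exists with inverse-polynomial probability.

Given $a$, apply Lemma 2 to $g(v)=f_{ij}(a+v)$, which can be sampled by simulation. Use the characters $e^{\pm\mathrm iyv_l/\lambda}$, whose inner product is $e^{-2y^2/d}\le1/d$. Trying all polynomially many choices of $T,h,y,i,j$ lists a good arm with inverse-polynomial probability. Since $\zeta\le2^{-d}$, this contradicts the hypothesis and proves (7).

**Step 5: Passing between scales.** For $r>1$, let $\omega_r=r\,\varphi_{\sqrt{r^2-1}}$. A Gaussian integral gives

$$\varphi_\lambda(s)\int e^{\mathrm iys/\lambda}\omega_r(y)\,dy=\varphi_{\lambda/r}(s).$$

Consequently,

$$u_h-u_{2h}=\int\Psi_h(y)\big(\omega_{d^4}(y)-\omega_{d^4/2}(y)\big)\,dy.$$

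We split the integral into three ranges:

- For $|y|\le d$, both kernels equal $(2\pi)^{-1/2}+O(d^{-6})$. The contribution is $O(d^{-3})$.
- For $d\le|y|\le d^5$, both kernels are at most $1$. By (7), the contribution is $O(d^{-3})$.
- For $|y|>d^5$, the Gaussian tails make the contribution exponentially small.

There are $O(d)$ scales between $h_0$ and $h_1$. Summing over them and using Steps 2 and 3 proves (6).

**Step 6: Conclusion.** Now take $\zeta=S^{-1}\min\{1/\rho,\sqrt{d/T}\}$. This is exponentially small, and $\nu=Kp_0\zeta=\min\{1,\rho\sqrt{d/T}\}$.

Let $g_x(a)$ be the probability of mislabelling $x$ under $\theta=Sa$. For $b\in x^\perp$ and $0<s\le\zeta$, apply Lemma 1 with $\theta=Sb$ and $v=Ssx/d$. Its information satisfies $I\le U(b,x)/d$, which has mean at most $2$ by (6). The function $e^{-I/2-\sqrt I}$ is convex and decreasing, so

$$\mathbb E_{x,b}\big[g_x(b+sx/d)+g_x(b-sx/d)\big]\ge e^{-1-\sqrt2}>1/12.$$

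By (4), the number of mislabelled arms with $|\langle a,x\rangle|\le\zeta$ has mean at least $\nu/13$. By (5), its second moment is $O(\nu)$. It is therefore positive with probability at least $c_0\nu$, which proves part 1.

For part 2, the estimation error of Orthogonal at each arm is a centered Gaussian variable $e$ of variance at most $2d/T$, independent of $\theta$. The mean $\mu_x$ has density at most $\rho/K$. Hence the expected number of mistakes is at most $\rho\,\mathbb E|e|\le2\rho\sqrt{d/T}$.

For part 3, fix $s>0$. The probability that some arm has $|\mu_x|\le s/\rho$ is at most $2s$. The arms with $|\mu_x|>s/\rho$ contribute at most $2\rho^2/s$ to $H$ in expectation. So $H/\rho^2$ is bounded in probability, and Proposition 1 gives the claim. ∎

## D Proof of Proposition 1

We use the inequality $e^{-A/p}\le pe^{-A}$, valid for $A\ge1$ and $0<p\le1$. We also use that any arm whose label affects the loss has $|\mu_x-\tau|\ge\sqrt{2\kappa}\,\Delta_x\ge\Delta_x/2$.

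**Step 1: Orthogonal.** After $T'\ge T-N$ pulls, each estimate has variance $d/T'$. Put $A=\kappa T'/(dG)$ and $p_x=\Delta_x^{-2}/G\le1$. The claimed bound is vacuous if $A<1$. Otherwise,

$$\mathbb E[\mathcal L(T)]\le\sum_xe^{-A/p_x}\le e^{-A}\sum_xp_x\le Pe^{-A}.$$

**Step 2: The shortlist.** The first stage uses at least $T/4$ pulls. Let $\Gamma=\sqrt{d/G}$, so that fewer than $d$ arms have $\Delta_x<\Gamma$. Consider the event

$$|\hat\mu_x-\mu_x|<\tfrac12\max\{\Gamma,\Delta_x\}\quad\text{for all }x.$$

Now put $A=T/(32G)$ and $p_x=\min\{1,\Gamma^2/\Delta_x^2\}$. We may again assume $A\ge1$. The event fails with probability at most $2\sum_xe^{-A/p_x}\le2Pe^{-A}$.

On this event, an arm whose first-stage label would cause a loss has $\Delta_x<\Gamma$ and

$$|\hat\mu_x-\tau|+\epsilon\le|\hat\mu_x-\mu_x|<\Gamma/2.$$

Every arm with $\Delta_x\ge\Gamma$ has $|\hat\mu_x-\tau|+\epsilon>\Gamma/2$. So all arms that would cause a loss are shortlisted.

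**Step 3: APT.** We follow Locatelli et al. (2016). Let $\beta=\frac18\sqrt{T/G}$. With probability at least $1-2dTe^{-\beta^2/2}$, all shortlisted arms satisfy $|\bar\mu_x-\mu_x|<\beta/\sqrt{T_x}$ at all times. At the end, summing over the shortlist,

$$\sum_x(T_x-1)\ge T/4\ge16\beta^2\sum_x\Delta_x^{-2}.$$

Some arm therefore has $T_x-1\ge16\beta^2/\Delta_x^2$. Its index exceeded $3\beta$ when it was last selected, and so did every other index. Hence every shortlisted arm has $\sqrt{T_x}\,\Delta_x>2\beta$, and its final estimation error is below $\Delta_x/2$. Adding the two failure probabilities gives the stated bound.

**Step 4: Finite precision.** Clipping rewards at distance $2^B+2\sqrt T$ from $\tau$ affects the run with probability at most $e^{-T}$. Rounding them to within $(dT)^{-3}$ moves every estimate by at most $T^{-3}$.

When the bounds are not vacuous, $T\ge G$, and every tolerance above is at least $1/(8\sqrt T)$. Rounding thus shrinks each tolerance by a factor $1-O(T^{-2})$. For $G\ge1$ the final exponents are at most $T$, so both bounds change only by a constant factor. ∎

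## E Proof of Lemma 2

For a prefix $u\in\{0,1\}^j$, let $\chi_u(v)=\prod_{i\le j}\chi_{u_i}(v_i)$ and

$$e(u)=\mathbb E\,\Big|\mathbb E\big[g(v)\chi_u(v)\mid v_{j+1},\dots,v_n\big]\Big|^2.$$

By Jensen's inequality, $e(u)\ge|\hat g(w)|^2$ for every extension $w$ of $u$. The Gram matrix of the functions $\chi_u$ is a tensor power, with norm at most $(1+1/n)^j<3$. Therefore $\sum_{u\in\{0,1\}^j}e(u)\le3$.

If $v'$ is obtained from $v$ by resampling its first $j$ coordinates, then

$$e(u)=\mathbb E\big[g(v)g(v')\chi_u(v)\overline{\chi_u(v')}\big].$$

So $e(u)$ can be estimated within $\delta^2/4$, with failure probability at most $\delta^2/(100n)$, from polynomially many samples.

Extend prefixes one bit at a time, keeping those whose estimate is at least $\delta^2/2$. Abort if more than $12/\delta^2$ prefixes survive at any level. With probability at least $1/2$, all estimates are accurate. In that case the procedure does not abort, and it keeps every $w$ with $|\hat g(w)|\ge\delta$. ∎
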